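# A Short Proof of the Price of Anarchy Bound for Test-Time Compute Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A provider that bills for the tokens of a large language model (LLM) may profit from spending more test-time compute than the resulting quality justifies. Velasco, Rontogiannis, Tsirtsis and Gomez-Rodriguez (2026) quantified this effect with a lower bound on the price of anarchy. They derived it by a Taylor expansion and stated it up to higher order terms. We prove the bound in a few lines and with no expansion, using the fact that the price of anarchy is at least one. The resulting inequality has no higher order terms, an error term no larger than the original one, and weaker hypotheses. We also give short proofs of their results on convergence to equilibrium and on the efficiency of a second-price auction.

## 1 Introduction

In a market for LLM services, the provider decides how much computation goes into an answer and the user pays for it. Competition does not always keep this decision in check. Suppose that two providers charge one and a half times their cost and have the following options:

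| Provider | Compute | Quality | Cost | Price |
|---|---|---|---|---|
| 1 | Low | 10 | 2 | 3 |
| 1 | High | 12 | 6 | 9 |
| 2 | Low | 4 | 2 | 3 |
| 2 | High | 5 | 6 | 9 |

A user who maximizes quality minus price picks provider 1 in every case. Provider 1 therefore chooses high compute, which triples its profit and lowers welfare, quality minus cost, from 8 to 6.

Velasco et al. (2026) introduced *test-time compute games* to study such markets. Their main inefficiency result, Theorem 4, bounds the price of anarchy from below by one plus the relative drop in the welfare generated by the market leader. Its error term decays exponentially as users become more rational.

Their proof starts with a two-sided lemma on softmax averages and applies it to the numerator and denominator of a welfare ratio. It then normalizes the ratio, expands the reciprocal of the denominator, and multiplies out the result while tracking a remainder in three variables. Our proof never estimates that reciprocal. Since the price of anarchy is at least one, either the bound is trivial or the denominator can be replaced by the quantity we want there.

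**Our contributions.**

1. We give a short proof of the price of anarchy bound (their Theorem 4), which also shows that its higher order terms can be deleted.
2. We obtain the equilibria to which the bound applies from one identity and one limit. A single potential serves both boundedly and perfectly rational users. Together with a direct check of their second potential, this recovers their Theorems 1 and 3.
3. For completeness, we prove their auction result (their Theorem 5) by the classical argument, which takes one inequality.

No proof below relies on an outside result.

**Further related work.** The model, both potential functions and the form of the bound are due to Velasco et al. (2026), and theirs is the only earlier proof of the bound that we know of. They also use the elementary estimate on market shares in Eq. 2, and they also center welfare at the leader's contribution. What is new here is the step from these estimates to the price of anarchy.

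The identity behind the bounded rationality potential is known. Monderer and Shapley (1996) used the same multiplicative device for Cournot competition. Nocke and Schutz (2025) constructed ordinal potentials for pricing games with a class of demand systems that includes the logit. The persistence of profitable deviations from hardmax to softmax choice appears in the proof of Theorem 3 of Velasco et al. (2026) and in Wei et al. (2026, Proposition C.7). We use it to transfer the potential itself.

The auction argument is that of Vickrey (1961), as adapted to scoring auctions by Che (1993) and Asker and Cantillon (2008). Later work on LLM providers studies other models, including sequential procurement (Rontogiannis et al., 2026) and competition under congestion (Qiu et al., 2026).

## 2 The Test-Time Compute Model

There are $N\ge2$ providers. Provider $i\in[N]$ picks a compute level $\theta_i$ from a finite set $\Theta$, which determines a nonnegative quality $q_i(\theta_i)$, price $p_i(\theta_i)$ and cost $c_i(\theta_i)$. Its *value* to users, its *margin* and its *contribution* to welfare are
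$$
V_i=q_i-p_i,\qquad m_i=p_i-c_i>0,\qquad W_i=q_i-c_i .
$$
Positive margins are implicit in the original model, whose potentials contain $\log m_i$. We need none of that model's monotonicity assumptions.

Users may also abstain. We treat abstention as option $0$, with constant value and contribution $W_0=V_0\in\mathbb R$.

At a profile $\boldsymbol\theta\in\Theta^N$, let $\pi$ rank the options $0,\dots,N$ by decreasing value. We call $\pi(1)$ the *leader* and write $\Delta(\boldsymbol\theta)$ for the gap between the two highest values. As in the original analysis, we exclude ties for the lead, so $\Delta(\boldsymbol\theta)>0$.

For a rationality level $0<\beta<\infty$, option $j$ has market share
$$
s_j(\boldsymbol\theta)=\frac{e^{\beta V_j(\theta_j)}}{\sum_{k=0}^N e^{\beta V_k(\theta_k)}} .
$$
For $\beta=\infty$, the leader has share one. The game $\mathcal G_\beta$ has utilities and social welfare
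$$
U_i(\boldsymbol\theta)=s_i(\boldsymbol\theta)\,m_i(\theta_i),\qquad
\mathrm W(\boldsymbol\theta)=\sum_{j=0}^N s_j(\boldsymbol\theta)\,W_j(\theta_j). \tag{1}
$$
Keeping only the leader's term in the denominator of $s_j$ gives
$$
s_j(\boldsymbol\theta)\le e^{-\beta\Delta(\boldsymbol\theta)}\qquad\text{for all } j\ne\pi(1). \tag{2}
$$
With $e^{-\infty}=0$, this also holds for $\beta=\infty$.

Velasco et al. rank only the providers, and their proofs of the statements involving $\pi$ treat the case in which a provider leads. Our statements contain that case. Appendix A.2 shows that, outside it, ranking only the providers makes the statements false.

## 3 Equilibria and Their Social Welfare

We first show that equilibria exist. An *improving move* is a change of level by one provider that strictly raises its utility. A *pure Nash equilibrium* is a profile with no improving move. A (generalized ordinal) *potential* is a function on $\Theta^N$ that strictly increases with every improving move. If a potential exists, no sequence of improving moves can revisit a profile, so better-response dynamics reach an equilibrium in finitely many steps.

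The two functions proposed by Velasco et al. are
$$
\Phi_\beta(\boldsymbol\theta)=\sum_{i=1}^N\big(\log m_i(\theta_i)+\beta V_i(\theta_i)\big)-\log\sum_{j=0}^Ne^{\beta V_j(\theta_j)}\qquad(\beta<\infty),
$$
$$
\Phi_\infty(\boldsymbol\theta)=\log m_{\pi(1)}(\theta_{\pi(1)})+C\,V_{\pi(2)}(\theta_{\pi(2)}).
$$
To specify $\Phi_\infty$, let $\underline u$ and $\overline u$ be the smallest and largest positive utilities in $\mathcal G_\infty$. (If there are none, that game has no improving moves.) Set $m_0=\underline u$. Let $\delta>0$ be the smallest gap between the two top-ranked values over all profiles, and take any $C$ with
$$
C\delta>\log(\overline u/\underline u). \tag{3}
$$
If abstention never leads, we also allow it to be left out of the ranking that defines $\Phi_\infty$ and $\delta$. This gives the original function, and the original choice of $C$ satisfies Eq. 3.

**Theorem 1.**

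1. *For every $\beta<\infty$, the function $\Phi_\beta$ is a potential for $\mathcal G_\beta$.*
2. *For all sufficiently large finite $\beta$, the function $\Phi_\beta$ is also a potential for $\mathcal G_\infty$, and every pure Nash equilibrium of $\mathcal G_\beta$ is one of $\mathcal G_\infty$.*
3. *The function $\Phi_\infty$ is a potential for $\mathcal G_\infty$.*

The first two parts already give convergence for every $\beta\le\infty$, without the constant $C$. The third is included to recover the original statement in full.

We now turn to welfare. Fix a pure Nash equilibrium $\boldsymbol\theta^\dagger$ with $\mathrm W(\boldsymbol\theta^\dagger)>0$. Its *price of anarchy* is
$$
\mathrm{PoA}=\frac{\max_{\boldsymbol\theta}\mathrm W(\boldsymbol\theta)}{\mathrm W(\boldsymbol\theta^\dagger)}\ \ge 1 .
$$
Let $\boldsymbol\theta^*$ be a profile in which each $\theta_i^*$ maximizes $W_i$. Let $a$ and $b$ be the leaders at $\boldsymbol\theta^*$ and $\boldsymbol\theta^\dagger$, and denote their contributions by
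$$
A=W_a(\theta_a^*),\qquad B=W_b(\theta_b^\dagger).
$$
Writing $x_+=\max\{x,0\}$, define
$$
E^*=e^{-\beta\Delta(\boldsymbol\theta^*)}\sum_{j=0}^N\big(A-W_j(\theta_j^*)\big)_+,\qquad
E^\dagger=e^{-\beta\Delta(\boldsymbol\theta^\dagger)}\sum_{j=0}^N\big(W_j(\theta_j^\dagger)-B\big)_+ .
$$

**Theorem 2 (main theorem).** *Let $0<\beta\le\infty$ and suppose that $A>0$. Then*
$$
\mathrm{PoA}\ \ge\ 1+\frac{A-B}{A}+f(\beta),\qquad\text{where}\quad f(\beta)=-\frac{E^*+E^\dagger}{A}.
$$
*Moreover, $f(\beta)=\mathcal O(e^{-\beta\Delta V})$, where $\Delta V=\min\{\Delta(\boldsymbol\theta^*),\Delta(\boldsymbol\theta^\dagger)\}>0$.*

The proof is in Appendix B.2. The quantity $\mathrm{PoA}-1$ is a nonnegative welfare loss divided by the equilibrium welfare. If that welfare is below $A$, dividing by $A$ instead can only decrease the quotient. If it is at least $A$, the claimed bound is at most one and holds trivially.

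Under the original assumptions, both positivity conditions hold automatically and our $f$ is at least the original $f$ (Appendix B.3). Theorem 2 therefore implies the original bound with its remainder set to zero.

In particular, $A-B$ need not be small and $\beta$ need not be large. The equilibrium is strictly inefficient whenever $A-B>E^*+E^\dagger$. In the introductory example, the theorem gives $\mathrm{PoA}>1.24$ for every $\beta\ge1$ (Appendix A.1).

## 4 The Second-Price Auction

In the auction of Velasco et al., provider $i$ chooses a level $\theta_i$ and any price $p_i\ge0$, and receives the score $q_i(\theta_i)-p_i$. The highest score wins. The winner bears its generation cost and is paid its quality minus the highest competing score. All other providers have utility zero, and welfare is the winner's contribution.

**Theorem 3.** *Choosing the level $\theta_i^*$ and the price $c_i(\theta_i^*)$ is a dominant strategy for provider $i$. When all providers do so, welfare takes its largest possible value, $\max_{i\in[N]}\max_{\theta\in\Theta}W_i(\theta)$.*

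The result holds under any rule for breaking ties.

## 5 Discussion and Limitations

**Scope of the bound.** Like the original bound, Theorem 2 does not say that every game is inefficient, since $A-B$ can be zero or negative. Its proof uses neither the equilibrium property of $\boldsymbol\theta^\dagger$ nor the optimality of the levels $\theta_i^*$. One may therefore replace $\boldsymbol\theta^*$ by any profile whose leader has a positive contribution and keep the best resulting bound.

**Ties.** Part 1 of Theorem 1 does not use the absence of ties, and Theorem 2 uses it only at the two profiles being compared. Part 2 of Theorem 1 remains true with ties if perfectly rational users split evenly among the best options, because that split is the limit of the softmax shares.

**Results not revisited.** Velasco et al. also describe the equilibria of $\mathcal G_\infty$ explicitly, extend the auction to verified quality reports, and run experiments. We neither use nor reprove these results.

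## 6 Conclusions

The price of anarchy bound for test-time compute games follows from two facts: options other than the leader have exponentially small shares, and no equilibrium has more welfare than the optimum. Using the second fact removes the Taylor expansion from the proof and the higher order terms from the statement.

## Appendix A: Details of the Examples

### A.1 The introductory example

Take $V_0=0$ and $\beta\ge1$. At the low and high levels, provider 1 offers values $7$ and $3$, and provider 2 offers $1$ and $-4$. Both have margins $1$ and $3$.

By Eq. 2, provider 1 earns at least $3(1-2e^{-2\beta})>1$ at the high level, so it chooses that level in every equilibrium. Hence $B=6$. No other option contributes more than $2$, so $E^\dagger=0$. Equilibrium welfare is positive, because provider 1 holds more than half of the market and every contribution is at least $-1$.

At $\boldsymbol\theta^*$ both providers use the low level. Thus $A=8$, $\Delta(\boldsymbol\theta^*)=6$ and $E^*=(8+6)e^{-6\beta}$. Theorem 2 gives
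$$
\mathrm{PoA}\ge\tfrac54-\tfrac74e^{-6\beta}>1.24 .
$$

### A.2 Why abstention must be ranked

Take $V_0=0$, $\beta=\infty$ and $t>0$, with the following triples $(q,p,c)$:

| | Low | High |
|---|---|---|
| Provider 1 | $(3,2,1)$ | $(4+t,\,5+t,\,2)$ |
| Provider 2 | $(1,3,2)$ | $(2,6,4)$ |

Provider 1 always offers more than provider 2, but it beats abstention only at the low level. Its move from high to low is therefore improving. If only providers were ranked, this move would lower $\Phi_\infty$ by $\log(3+t)$.

Moreover, every equilibrium has the maximum welfare $2$, so $\mathrm{PoA}=1$. Ranking only providers would give $A=2+t$ and $B=2$, and the bound would fail at first order in $t$.

## Appendix B: Deferred Proofs

### B.1 Proof of Theorem 1

**Part 1.** For every provider $i$, Eq. 1 gives
$$
\Phi_\beta(\boldsymbol\theta)=\log U_i(\boldsymbol\theta)+\sum_{j\in[N]\setminus\{i\}}\big(\log m_j(\theta_j)+\beta V_j(\theta_j)\big),
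$$
and the sum does not depend on $\theta_i$.

**Part 2.** By Eq. 2, the utilities of $\mathcal G_\beta$ converge to those of $\mathcal G_\infty$ as $\beta\to\infty$. Each improving move of $\mathcal G_\infty$ is a strict inequality between two utilities, and there are finitely many such moves. For large $\beta$, all of them are therefore improving moves of $\mathcal G_\beta$. So they all increase $\Phi_\beta$, and none of them starts at an equilibrium of $\mathcal G_\beta$.

**Part 3.** Let provider $i$ make an improving move from $\boldsymbol\theta$ to $\boldsymbol\theta'$, and let $T$ be the highest value among the other ranked options. Provider $i$ leads at $\boldsymbol\theta'$, so
$$
\Phi_\infty(\boldsymbol\theta')=\log U_i(\boldsymbol\theta')+CT .
$$
If $i$ also leads at $\boldsymbol\theta$, the same formula holds there and we are done. Otherwise $T$ is the top value at $\boldsymbol\theta$, and Eq. 3 gives
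$$
\Phi_\infty(\boldsymbol\theta)\le\log\overline u+C(T-\delta)<\log\underline u+CT\le\Phi_\infty(\boldsymbol\theta').\qquad\blacksquare
$$

### B.2 Proof of Theorem 2

Write $Y=\mathrm W(\boldsymbol\theta^\dagger)$. Shares sum to one and the leader's term vanishes in each sum below, so Eq. 2 gives
$$
A-\mathrm W(\boldsymbol\theta^*)=\sum_{j=0}^N s_j(\boldsymbol\theta^*)\big(A-W_j(\theta_j^*)\big)\le E^*,\qquad
Y-B=\sum_{j=0}^N s_j(\boldsymbol\theta^\dagger)\big(W_j(\theta_j^\dagger)-B\big)\le E^\dagger .
$$
We claim that
$$
A\,(\mathrm{PoA}-1)\ \ge\ A-E^*-Y. \tag{4}
$$
If $Y\ge A$, the left side is nonnegative and the right side is nonpositive. If $Y<A$, then
$$
A\,(\mathrm{PoA}-1)\ \ge\ Y\,(\mathrm{PoA}-1)\ \ge\ \mathrm W(\boldsymbol\theta^*)-Y\ \ge\ A-E^*-Y .
$$
Substituting $Y\le B+E^\dagger$ into Eq. 4 and dividing by $A$ proves the bound.

For the rate, let $R$ be the difference between the largest and smallest contributions over all options and levels. Then $|f(\beta)|\le(2NR/A)\,e^{-\beta\Delta V}$, and the factor $2NR/A$ depends on neither $\beta$ nor the equilibrium. $\blacksquare$

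### B.3 Comparison with the original bound

This comparison is not part of the proof. It confirms that Theorem 2 implies the original statement with its exact constants.

Velasco et al. (2026, Appendix C.4) take $V_0=0$, with every provider ranked above abstention at both profiles. Their leaders and gaps are then the same as ours. Every provider has $W_i=V_i+m_i>0$ at both profiles, so $A$, $B$ and $\mathrm W(\boldsymbol\theta^\dagger)$ are positive. Their error term $f_{\mathrm{orig}}$ is given by
$$
-A f_{\mathrm{orig}}(\beta)=e^{-\beta\Delta(\boldsymbol\theta^*)}\Big[A+\sum_{i\in[N]\setminus\{a\}}\big(A+W_i(\theta_i^*)\big)\Big]
+e^{-\beta\Delta(\boldsymbol\theta^\dagger)}\Big[A+\sum_{i\in[N]\setminus\{b\}}\big(B+W_i(\theta_i^\dagger)\big)\Big].
$$
Compare this with $-Af(\beta)=E^*+E^\dagger$ term by term. Abstention adds $A$ to the sum in $E^*$ and $0$ to the sum in $E^\dagger$. The leaders add $0$. For every other provider, we use $(x-y)_+\le x+y$ for $x,y\ge0$. Hence $f(\beta)\ge f_{\mathrm{orig}}(\beta)$ for all $\beta$.

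The case $V_0>0$, which they leave to an analogous argument, meets the positivity conditions of Theorem 2 for the same reason.

### B.4 Proof of Theorem 3

Fix the other providers' bids and let $T$ be their highest score. Any bid of provider $i$ has utility
$$
\big(W_i(\theta_i)-T\big)\cdot\mathbf 1\{i\text{ wins}\}\ \le\ \big(W_i(\theta_i^*)-T\big)_+ .
$$
The stated bid has score $W_i(\theta_i^*)$. It wins if this score exceeds $T$ and loses if it is below $T$, and both sides are zero in a tie. So it always attains the upper bound. When all providers bid in this way, the winner is a provider with the largest $W_i(\theta_i^*)$. $\blacksquare$
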